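# The Price of an Estimated Ordering: Simultaneous Inference after Parameter Fusion with Normal Study Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Fusion methods for combining $K$ studies sort the study-specific estimates and merge neighbours. We ask how much of the pooled precision can honestly be reported when the ordering cannot be recovered. The estimates are taken to be normal with known covariance, and the true coefficients are unrestricted. For independent studies with arbitrary variances, we construct bias-corrected intervals that simultaneously cover the weighted average effect of every run of consecutively ranked studies. They remain valid under any rule for choosing the runs. At a fixed confidence level, they exceed the usual pooled intervals by a factor $O(\log K\log\log K)$. We prove that no procedure achieves a smaller order, even with equal variances, whereas intervals without recentring need a factor of order $\sqrt K$. The upper bound comes from a score inequality that holds for every positive definite covariance matrix. We also show that uncorrected intervals with a Bonferroni-type critical value are valid when independent studies are separated only at significant gaps.

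**Key words:** Data integration; Fused lasso; Minimax rate; Post-selection inference; Selection bias.

## 1. Introduction

This article is about the uncertainty of a pooled effect when the data have decided which studies to pool. Wang, Wang, and Song (2016) introduced the fused lasso with the adaptation of parameter ordering (FLAPO). It ranks the studies by initial estimates and penalizes only differences between neighbours. Ke et al. (2015) and Tang and Song (2016) use the same device. The theory of FLAPO rests on recovering the true ordering, and its authors ask what happens when the number of parameters grows. Recovery is then impossible in general, because the estimates from two large groups with nearby coefficients interleave.

The difficulty is most serious for inference. The bias-corrected estimator of Wang et al. (2016) has the limiting covariance of the separate analyses, so it gives up the precision gained by fusion. In their HIV application they regain that precision by running an ordinary meta analysis inside a selected cluster. Their theory does not cover this step uniformly over the parameters, and with many studies it can fail badly. If all coefficients are equal, the upper half of the estimates has a pooled error of order $\sqrt K$ standard errors.

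Existing remedies solve different problems.

- The simultaneous intervals of Berk et al. (2013) permit any selection rule but keep the usual centre. Here they must be inflated by order $\sqrt K$, which cancels the benefit of pooling.
- Conditional methods exist for the fused lasso and for clustering (Chen et al., 2023; Bachoc et al., 2023; Gao et al., 2024). Each is tied to a specified algorithm, and intervals of this kind can have infinite expected length (Kivaranovic and Leeb, 2021).
- Data fission (Leiner et al., 2025) requires selection to be made on noisier data.
- Nishi and Okui (2026) allow uncertain membership, but need consistent estimates of the group coefficients.

Closest in technique is the estimation of sums over selected units (Robbins and Zhang, 1988; Zhang, 2005). Chen et al. (2025) combine Stein's identity with a sinc kernel to estimate the expected total effect of units above a threshold, at a nearly parametric rate. They treat independent estimates and suggest conditional distributions as a route to dependent ones. Our correction uses the same idea of estimating a boundary density. Their variance bound scales with the total number of units. We need a bound on the scale of each selected group's own standard error, for all groups at once.

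We obtain such a bound and show that its order is exact. For independent studies with equal variances, the worst-case multipliers of the pooled standard error needed for simultaneous coverage are as follows.

| Groups that may be reported | Centre | Multiplier |
|---|---|---|
| Runs of an ordering fixed in advance | usual | $O(\sqrt{\log K})$ |
| Clusters cut at Bonferroni-significant gaps | usual | $O(\sqrt{\log K})$ |
| **All runs of the estimated ordering** | **best possible** | $\asymp\log K\log\log K$ |
| All runs of the estimated ordering | usual | $\asymp\sqrt K$ |
| All subsets | best possible | $\asymp\sqrt K$ |

Restricting fusion to the estimated ordering thus reduces the cost of selection from polynomial to nearly logarithmic, even when the ordering is wrong. The upper bound needs no separation, sparsity, exchangeability, or bound on the coefficients.

Sections 2 and 3 give the setting and the correction, and Section 4 states the results. Section 5 returns to the HIV data, Section 6 discusses limitations, and Section 7 contains all proofs.

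## 2. Formulation and Method

Consider $K\ge2$ studies with $p$ coefficients each. Stack the $d=Kp$ initial estimates in a vector $X$, and assume

$$X\sim N(\beta,\Omega^{-1}),\qquad \beta\in\mathbb R^d, \tag{1}$$

with $\Omega$ known and positive definite. This is the usual large-sample model for study-specific estimators based on quadratic inference functions. For independent studies $\Omega$ is block diagonal, but we do not require this unless stated. With $p=1$, model (1) also describes least squares estimates in a single normal linear regression with $K$ predictors.

The coordinates $1,\dots,d$ fall into $p$ *families*, one for each covariate. A *run* is a set

$$S=\{k\in F: X_i\le X_k\le X_j\},$$

where $F$ is a family, $i,j\in F$, and $X_i\le X_j$. We call $i$ and $j$ its endpoints. Every group of neighbours fused by FLAPO in the ordering of $X$ is a run, however the tuning parameter is chosen.

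Fix numbers $w_k\ge\Omega_{kk}$, with equality as the default. Let $1_S$ be the indicator vector of $S$, and put

$$U_S=1_S^T\Omega(X-\beta),\quad q_S=1_S^T\Omega1_S,\quad w_S=\sum_{k\in S}w_k,\quad v_S=\max(q_S,w_S).$$

The quantity $U_S$ is the score for a common shift of the coefficients in $S$. For a nonrandom set it is $N(0,q_S)$. For a run of independent studies with the default weights, $q_S=w_S=v_S$.

We consider two targets.

*Pooled effects.* For one covariate and independent studies, write $X_k\sim N(\beta_k,\sigma_k^2)$ and $w_k=\sigma_k^{-2}$. The pooled effect and its usual estimate are

$$\bar\beta_S=\sum_{k\in S}w_k\beta_k/w_S,\qquad \bar X_S=\sum_{k\in S}w_kX_k/w_S .$$

*Jointly refitted coefficients.* Partition all families into runs $S_1,\dots,S_B$. Put $A=(1_{S_1},\dots,1_{S_B})$ and $M=A^T\Omega A$. The coefficient vector of the fused model is $\mu_A=M^{-1}A^T\Omega\beta$.

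As in Berk et al. (2013), both targets are defined whether or not the selected model is correct. When it is correct, they equal the common coefficients.

Selection biases $U_S$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. For $Z\sim N(0,1)$,

$$E\{Z1(a\le Z\le b)\}=\varphi(a)-\varphi(b). \tag{2}$$

The bias is therefore a difference of two boundary densities, which we estimate and subtract. A run may lie in a nearly empty region beside a very large group, so the kernel must have both exponentially small bias and rapidly decaying tails.

## 3. Implementation

Fix $\alpha\in(0,1)$, and let $C_0\ge2$ be the absolute constant of Lemma 1 below. Set

$$m=\lceil\log(9d^4/\alpha)\rceil,\quad T=2\sqrt m,\quad R=C_0\sqrt m\log m,\quad \rho=13C_0\,m\log m,$$

$$\kappa(x)=\frac1\pi\int_0^\infty\{1-\tanh^{2m}(\omega/T)\}\cos(\omega x)\,d\omega .$$

For $a\le b$, define

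$$c_k(x;a,b)=\sqrt{w_k}\,\big[\kappa\{\sqrt{w_k}(x-a)\}-\kappa\{\sqrt{w_k}(x-b)\}\big].$$

A run $S$ in family $F$, with endpoints $i$ and $j$, is processed as follows.

*Step 1.* Let $t_S$ be the largest integer power of 2 not exceeding $\{m/(18R^2v_S)\}^{1/2}$.

*Step 2.* Compute the correction

$$c_S=\sum_{k\in F\setminus\{i,j\}}c_k(X_k;X_i,X_j)\,1(8Rt_S\sqrt{w_k}\le1).$$

*Step 3.* Report $\hat\beta_S=\bar X_S-c_S/w_S$ for a pooled effect. For a joint refit, report

$$\hat\mu_A=M^{-1}\{A^T\Omega X-(c_{S_1},\dots,c_{S_B})^T\}.$$

The sum in Step 2 includes studies outside the run. Its indicator omits studies precise enough to dominate the pooled estimate. Each run needs $O(K)$ kernel evaluations.

## 4. Finite and Large Sample Properties

We first record why both the recentring and the restriction to runs are needed.

**PROPOSITION 1.** *Let $p=1$, $\Omega=I$, and $K\to\infty$.*

*(a) At $\beta=0$, the run $S=\{k:X_k>0\}$ satisfies $|S|^{1/2}|\bar X_S-\bar\beta_S|=\{1+o_p(1)\}(K/\pi)^{1/2}$.*

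*(b) For any estimators $\tilde\beta_S$ indexed by all nonempty subsets,*

$$\sup_\beta P_\beta\Big(\max_S|S|^{1/2}|\tilde\beta_S-\bar\beta_S|>\sqrt K/4\Big)\to1 .$$

Scheffé's method attains the order $\sqrt K$ in both cases. The next result shows how much the correction removes.

**THEOREM 1.** *Under (1), for every $\beta$, every positive definite $\Omega$, and all nonrandom $w_k\ge\Omega_{kk}$,*

$$P\big(|U_S-c_S|\le\rho\sqrt{v_S}\ \text{ for every run }S\big)\ge1-\alpha .$$

For fixed $\alpha$, the multiplier $\rho$ has order $\log d\log\log d$. It depends on neither $\beta$ nor $\Omega$.

**COROLLARY 1.** *Assume (1) and use the default weights.*

*(a) Suppose the studies are independent, and apply Section 3 to each covariate with its marginal variances. With probability at least $1-\alpha$, every run of every covariate satisfies*

$$|\hat\beta_S-\bar\beta_S|\le\rho\,w_S^{-1/2}.$$

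*(b) For general $\Omega$, let $\Gamma$ be the condition number of $\Omega$ after rescaling to unit diagonal. With probability at least $1-\alpha$, every partition into any number $B$ of runs satisfies*

$$(\hat\mu_A-\mu_A)^TM(\hat\mu_A-\mu_A)\le\Gamma B\rho^2 .$$

In (a), the variances may differ by arbitrary factors. In (b), the squared radius is governed by the number $B$ of fused parameters, whereas Scheffé's is of order $Kp$. Both statements survive tuning by BIC, cross-validation, or inspection of the data.

The iterated logarithm cannot be removed.

**THEOREM 2.** *Let $p=1$ and $\Omega=I$. There is an absolute constant $\epsilon_0>0$ such that, as $K\to\infty$,*

$$\inf_{\tilde\beta}\ \sup_{\beta\in\mathbb R^K}P_\beta\Big(\max_{\text{runs }S}|S|^{1/2}|\tilde\beta_S-\bar\beta_S|>\epsilon_0\log K\log\log K\Big)\to1 .$$

*The infimum is over all families of possibly randomized estimators.*

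Apply this to the midpoints of any intervals that have simultaneous coverage $1-\alpha$ for every $\beta$. At some $\beta$, with probability at least $1-\alpha-o(1)$, one of the half-lengths exceeds $\epsilon_0|S|^{-1/2}\log K\log\log K$. Hence $\rho$ has the optimal order as a common multiplier, even against intervals of data-dependent length. The hardest runs are short ones lying in the valley between two large groups.

One natural selection rule avoids this cost. Consider one covariate and independent studies. Call an adjacent pair $X_i<X_j$ *significant* if

$$X_j-X_i>z_0(\sigma_i^2+\sigma_j^2)^{1/2}.$$

Cut the sorted list at all significant pairs, and call the resulting runs *clusters*.

**THEOREM 3.** *Let $X_k\sim N(\beta_k,\sigma_k^2)$ be independent, with arbitrary means and known variances, and fix $z_0,z>0$.*

*(a) The expected number of significant adjacent pairs $X_i<X_j$ with $\beta_j\le\beta_i$ is at most $2(K-1)\bar\Phi(z_0)$.*

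*(b) The expected number of clusters with $|\bar X_S-\bar\beta_S|>z\,w_S^{-1/2}$ is at most $2K\bar\Phi(z)/\bar\Phi(z-z_0)$.*

Gap tests go back to Tukey (1949). Part (a) uses a conditioning argument familiar from rank verification (Hung and Fithian, 2019; Sood, 2025). Part (b) covers the subsequent pooling. With $z=z_0$, its bound is twice the Bonferroni bound for the $K$ unpooled intervals.

We close with a remark on approximate normality and estimated covariances. Suppose the law of $X$ is within total variation distance $\delta$ of (1), with independent studies and nonrandom $w_k\ge\Omega_{kk}$. Then $v_S=w_S$, so $c_S$ can be computed without knowing $\Omega$. Suppose also that, with probability at least $1-\delta'$,

$$\sum_k\{(\hat\Omega-\Omega)(X-\beta)\}_k^2/w_k\le1 .$$

Theorem 1 and the Cauchy–Schwarz inequality then give $|1_S^T\hat\Omega(X-\beta)-c_S|\le(\rho+1)\sqrt{w_S}$ for all runs, with probability at least $1-\alpha-\delta-\delta'$.

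## 5. Reanalysis of the HIV Surveillance Estimates

We treat the bias-corrected needle-sharing estimates in Table 2 of Wang et al. (2016) as independent and normal. The standard errors are those implied by their intervals.

| Region | D | E | C | B | A |
|---|---|---|---|---|---|
| Estimate | −0.0545 | 0.3247 | 0.6237 | 0.7829 | 0.7834 |
| Standard error | 0.057 | 0.042 | 0.065 | 0.119 | 0.074 |

Their level $0.05/4$ corresponds to $z_0\approx2.50$. Theorem 3(a) justifies the divisor 4, although the data selected these four comparisons from ten. The standardized gaps are about 5.4, 3.9, 1.2, and 0.0, which reproduce their clusters $\{D\}$, $\{E\}$, and $\{A,B,C\}$.

With $z=2.95$, the bound in Theorem 3(b) is below 0.05. The simultaneous 95% intervals for the three cluster effects are $(-0.22,0.11)$, $(0.20,0.45)$, and $(0.57,0.84)$. Under this normal approximation, their conclusions about needle sharing survive an allowance for selection.

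## 6. Concluding Remarks

In the normal model, nearly the full precision of pooling can be reported without recovering the ordering or the groups. For independent studies, the worst-case price of allowing every run is of exact order $\log K\log\log K$.

There are three limitations. We have not optimized $C_0$, so Theorem 1 is chiefly a result about rates, and Theorem 3 is the practical tool for a handful of studies. The intervals concern the average or refitted effect of a group, and do not certify that the group is homogeneous. Finally, the total variation remark does not cover discretely distributed estimates.

## 7. Supplementary Materials: Proofs

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $Z\sim N(0,1)$.

### 7.1 The kernel

**LEMMA 1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $m\ge3$, $I=[a,b]$, $p_I=P(Z\in I)$, and $c(z)=\kappa(z-a)-\kappa(z-b)$. Then*

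$$|Ec(Z)-\varphi(a)+\varphi(b)|\le4^{-m},\qquad \sup|c|\le R,\qquad Ec(Z)^2\le R^2(p_I+e^{-2m}).$$

*Proof.* The Fourier transform of $\kappa$ is $h(\omega)=1-\tanh^{2m}(\omega/T)$. On the real line, $|1-h(\omega)|\le(\omega/T)^{2m}$. Since $(2m-1)!!\le m^m$,

$$|E\kappa(Z-a)-\varphi(a)|\le\frac1{2\pi}\int(\omega/T)^{2m}e^{-\omega^2/2}d\omega\le\frac{4^{-m}}{\sqrt{2\pi}} .$$

This proves the first claim.

Next let $\omega=T(x+\mathrm iy)$ with $|y|\le1/2$. Then $|\tanh(x+\mathrm iy)|\le1$, and

$$|\cosh(x+\mathrm iy)|^2=\sinh^2x+\cos^2y\ge\tfrac34\cosh^2x .$$

Using $|1-\zeta^m|\le m|1-\zeta|$ for $|\zeta|\le1$, with $\zeta=\tanh^2(x+\mathrm iy)$, we get

$$|h(\omega)|\le\min(2,\,6me^{-2|x|}).$$

Put $H=T\log m$. Integration along the real line gives $\sup|\kappa|\le CH$, which proves the second claim. Shifting the inversion contour to $\operatorname{Im}\omega=\pm T/2$ and applying Plancherel's identity gives

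$$\int\kappa(x)^2e^{T|x|}dx\le CH,\qquad\int\kappa'(x)^2e^{T|x|}dx\le CH^3 .$$

The function $\psi=\max\{\varphi,\varphi(T)\}$ satisfies $\psi(x)\le\psi(y)e^{T|x-y|}$. Hence, for every real $y$,

$$E\kappa(Z-y)^2\le CH\psi(y),\qquad E\kappa'(Z-y)^2\le CH^3\psi(y).$$

The integral of $\psi$ over a subinterval of $I$ of length at most $1/H$ is at most $p_I+e^{-2m}$.

If $b-a\le1/H$, write $c(Z)=\int_a^b\kappa'(Z-y)\,dy$. The Cauchy–Schwarz inequality gives

$$Ec(Z)^2\le C(b-a)H^3\int_a^b\psi\le CH^2(p_I+e^{-2m}).$$

If $b-a>1/H$, then $T\le H$ implies $\psi(a)\le eH\int_a^{a+1/H}\psi$, and similarly at $b$. Thus

$$Ec(Z)^2\le CH\{\psi(a)+\psi(b)\}\le CH^2(p_I+e^{-2m}).$$

Taking $C_0$ large enough completes the proof. ∎

### 7.2 A one-dimensional inequality

For real $t$ and $I=[a,b]$, define

$$J_k(x)=\exp\big\{-t\,c_k(x;a,b)\,1(8R|t|\sqrt{w_k}\le1)-16R^2t^2w_k1_I(x)\big\}.$$

**LEMMA 2.** *Every normal density $f$ with variance at least $1/w_k$, whatever its mean, satisfies*

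$$\int f\{x-t1_I(x)\}J_k(x)\,dx\le1+e^{-m}.$$

*Proof.* Such a density is a location mixture of normal densities with variance $1/w_k$, so it suffices to treat that variance. After standardizing and relabelling $I$, we may take $f=\varphi$ and $w_k=1$. Note that $R\ge T$.

*Case $|t|>1/(8R)$.* The integral equals

$$1+\int_I\varphi(x)\{e^{tx-t^2/2-16R^2t^2}-1\}\,dx .$$

The integrand is positive only where $tx>(16R^2+\frac12)t^2$, and there it is at most $\varphi(x-t)$. The excess over 1 is therefore at most

$$\bar\Phi\{(16R^2-\tfrac12)|t|\}\le\bar\Phi(T)\le e^{-2m}.$$

*Case $|t|\le1/(8R)$.* Since $|tc|\le1/8$, the set $\{x\in I:|x|>T\}$ contributes at most

$$2e^{1/8}\bar\Phi(T-|t|)\le e^{1/4}e^{-2m}.$$

Elsewhere the integrand is at most $\varphi(x)e^{y(x)}$, where

$$y=tg-16R^2t^21_I,\qquad g(x)=x1_I(x)1(|x|\le T)-c(x).$$

Lemma 1 and (2) give

$$|g|\le2R,\qquad|Eg(Z)|\le4^{-m}+e^{-2m},\qquad Eg(Z)^2\le4R^2(p_I+e^{-2m}).$$

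Because $16R^2t^2\le1/4$, we have $|y|\le1/2$ and $y^2\le2t^2g^2+8R^2t^21_I$. The inequality $e^y\le1+y+y^2$ now yields

$$Ee^{y(Z)}\le1+|t|\,|Eg(Z)|-16R^2t^2p_I+8R^2t^2(p_I+e^{-2m})+8R^2t^2p_I .$$

The terms in $p_I$ cancel. The total excess over 1 is at most $4^{-m}/8+2e^{-2m}\le e^{-m}$. ∎

### 7.3 Proof of Theorem 1

We shift all interior coordinates of a run by $t$ and compare densities. This is in the spirit of nonlinear Gaussian change of variables (Ramer, 1974) and of self-normalized exponential inequalities (de la Peña et al., 2004). Here the shift is discontinuous, and $J_k$ takes the place of a Jacobian.

Fix a family $F$, indices $i,j\in F$, and a real $t$. Put $F'=F\setminus\{i,j\}$. On the event $X_i\le X_j$, take $I=[X_i,X_j]$ and $S^\circ=\{k\in F':X_k\in I\}$. We claim that

$$E\Big[1(X_i\le X_j)\exp\big(tU_{S^\circ}-\tfrac12t^2q_{S^\circ}\big)\prod_{k\in F'}J_k(X_k)\Big]\le(1+e^{-m})^d\le2 . \tag{3}$$

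Let $f$ be the density of $X$. Pointwise,

$$f(x)\exp\big(tU_{S^\circ}-\tfrac12t^2q_{S^\circ}\big)=f(x-t1_{S^\circ}).$$

Hold the coordinates outside $F'$ fixed, so that $I$ is fixed. Let $\nu_k$ be the image of the positive measure $J_k(x)\,dx$ under $x\mapsto x-t1_I(x)$. The integral over the coordinates in $F'$ equals

$$\int f(y)\prod_{k\in F'}\nu_k(dy_k).$$

As a function of $y_k$ alone, $f$ is a multiple of a normal density with variance $1/\Omega_{kk}\ge1/w_k$. Its mean depends on the other coordinates, but Lemma 2 holds for every mean. By Tonelli's theorem, we may replace the measures $\nu_k$ by Lebesgue measure one at a time, each at the cost of a factor $1+e^{-m}$. Integrating over the remaining coordinates proves the first inequality in (3). The second follows from $de^{-m}\le1/2$.

We next count the possible values of $t_S$. If $w_k$ is the largest weight in $S$, then $w_k\le v_S\le d^2w_k$. So $t_S$ lies in a nonrandom set $\mathcal T$ with at most $d(\log_2d+2)\le2d^2$ elements.

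Apply Markov's inequality to (3) at level $e^m$, for all pairs $(i,j)$ and all $t\in\mathcal T\cup(-\mathcal T)$. The total failure probability is at most $8d^4e^{-m}$. In addition, except with probability $de^{-2m}$, every coordinate satisfies

$$|\{\Omega(X-\beta)\}_k|\le T\sqrt{w_k}.$$

The two failure probabilities sum to at most $9d^4e^{-m}\le\alpha$.

Outside these events, take any run $S$ and use $t=\pm t_S$. This gives

$$|U_{S^\circ}-c_S|\le m/t_S+t_S\big(\tfrac12q_{S^\circ}+16R^2w_S\big).$$

The set $S\setminus S^\circ$ has at most two elements. The triangle inequality in the $\Omega$-norm gives $\sqrt{q_{S^\circ}}\le\sqrt{q_S}+\sqrt{2w_S}$, so $q_{S^\circ}/2\le3v_S$.

With $V=18R^2v_S$, the right side above is thus at most $m/t_S+t_SV$. Since $\frac12\sqrt{m/V}<t_S\le\sqrt{m/V}$, this is at most $\frac52\sqrt{mV}$. The endpoints contribute

$$|U_S-U_{S^\circ}|\le T\sqrt{2w_S}\le\tfrac12\sqrt{mV}.$$

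Therefore $|U_S-c_S|\le3\sqrt{mV}\le\rho\sqrt{v_S}$. ∎

### 7.4 Proof of Corollary 1

For (a), apply Theorem 1 to each $K$-dimensional marginal vector at level $\alpha/p^4$, which leaves $m$ unchanged. There $v_S=w_S$ and $U_S-c_S=w_S(\hat\beta_S-\bar\beta_S)$. A union bound over the covariates gives the result.

For (b), let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of the rescaled $\Omega$. Then $v_S\le\lambda_+w_S$ and $M\succeq\lambda_-\operatorname{diag}(w_{S_1},\dots,w_{S_B})$. The vector $e=M(\hat\mu_A-\mu_A)$ has entries $U_{S_b}-c_{S_b}$. On the event in Theorem 1, $e^TM^{-1}e\le B\rho^2\lambda_+/\lambda_-$. ∎

### 7.5 Proof of Theorem 2

We construct two distributions of coefficients that are hard to distinguish but give one run opposite selection biases. We then place many independent copies far apart. Take $K$ large, and set

$$L=\log K,\quad n=\lfloor\sqrt K\rfloor,\quad\Delta=\sqrt{\log n},\quad D=2\Delta/\pi,$$

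$$N=\lfloor\sqrt L\rfloor,\quad W=\tfrac14\log N,\quad v_0=\pi/W .$$

Thus $D\asymp\sqrt L$ and $W\asymp\log L$.

*Step 1: a polynomial.* Let $\varrho(v)=1/\{2\cosh(\pi v/2)\}$. Define the Meixner–Pollaczek polynomials (Meixner, 1934) by

$$G(t,v)=(1+t^2)^{-1/2}e^{v\arctan t}=\sum_{j\ge0}P_j(v)t^j,\qquad|t|<1 .$$

The polynomial $P_j$ has degree $j$ and the parity of $j$. Since $\int e^{av}\varrho(v)\,dv=1/\cos a$ for $|a|<\pi/2$, we have $\int G(t,v)G(t',v)\varrho(v)\,dv=1/(1-tt')$ near the origin. Hence the $P_j$ are orthonormal for $\varrho$.

Setting $t=\mathrm i\tanh\omega$ gives $e^{\mathrm i\omega v}=\operatorname{sech}\omega\sum_jP_j(v)(\mathrm i\tanh\omega)^j$. Integrate the imaginary part over $0\le\omega\le W$ to obtain

$$s(v):=\frac{1-\cos Wv}{v}=\sum_{j\text{ odd}}a_jP_j(v),\qquad|a_j|\le W\tanh^jW .$$

The series converges pointwise and in $L^2(\varrho)$. Let $P$ be its truncation to $j\le N$. Then $P$ is odd, and

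$$\int P^2\varrho\le\int s^2\varrho\le\tfrac12\int s^2=\pi W/2 . \tag{4}$$

Put $r=(\tanh W)^{1/2}$, so that $1-r\asymp N^{-1/2}$. In the unit disc, $|\operatorname{Re}\arctan t|\le\pi/4$. Cauchy's estimate on $|t|=r$ therefore gives $|P_j(v_0)|\le C(1-r)^{-1/2}r^{-j}$. It follows that

$$|s(v_0)-P(v_0)|\le CW(1-r)^{-3/2}r^N\to0 .$$

Since $s(v_0)=2W/\pi$,

$$P(v_0)\asymp W . \tag{5}$$

For complex $v$, Cauchy's estimate on $|t|=1/(2+2|v|)$ gives $|P_j(v)|\le4(2+2|v|)^j$. Hence

$$|P(v)|\le4NW(2+2|v|)^N . \tag{6}$$

*Step 2: two priors.* Define the real odd polynomial

$$u(\theta)=E\big[P\{D(2\theta+\mathrm i\sqrt2Z)\}\big].$$

Let $\varphi_2$ be the $N(0,2)$ density, and let $Z'$ be an independent copy of $Z$. By rotational invariance, $E(Z'+\mathrm iZ)^j=0$ for $j\ge1$. Therefore

$$\int u(\theta)\varphi(\theta)\varphi(x-\theta)\,d\theta=\varphi_2(x)\,Eu(x/2+Z'/\sqrt2)=\varphi_2(x)P(Dx).$$

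By (6), $\int|u|\varphi\le4NW(CD\sqrt N)^N\le n^{o(1)}$.

For a small absolute constant $\epsilon_1>0$, put

$$\varepsilon^2=\epsilon_1n^{-3/2}DL/W,\qquad\eta=\varepsilon\int|u|\varphi\le n^{-3/4+o(1)} .$$

Since $u$ is odd, the measures

$$\Pi_\pm=\tfrac12(1-\eta)(\delta_\Delta+\delta_{-\Delta})+2\varepsilon\max\{\pm u(\theta),0\}\varphi(\theta)\,d\theta$$

are probability distributions. Let $f_\pm$ be their convolutions with $\varphi$. Then

$$f_-(x)=f_+(-x),\qquad f_+(x)-f_-(x)=2\varepsilon P(Dx)\varphi_2(x), \tag{7}$$

$$\tfrac12n^{-1/2}\varphi(x)\cosh(\Delta x)\le f_\pm(x)\le n^{-1/2}\varphi(x)\cosh(\Delta x)+\eta . \tag{8}$$

The ratio $\varphi_2^2/\varphi$ is constant, and $1/\cosh(\Delta x)=2\varrho(Dx)$. So (4), (7), and (8) give

$$n\int\frac{(f_+-f_-)^2}{f_-}\le Cn^{3/2}\varepsilon^2W/D=C\epsilon_1L .$$

Choose $\epsilon_1$ to make this at most $\frac12\log n$. It bounds the Kullback–Leibler divergence between samples of size $n$ from $f_+$ and $f_-$.

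The Bretagnolle–Huber inequality states that every test between two equally likely distributions has error probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Here that probability is at least $\frac14n^{-1/2}$.

*Step 3: many copies.* Choose locations $x_1,\dots,x_n$ and independent fair signs $e_1,\dots,e_n$. At location $h$, draw $n$ coefficients independently from $\Pi_{e_h}$ translated by $x_h$. Put the remaining $K-n^2$ coefficients at one further location. By independence, any rule recovers all the signs from $X$ with probability at most

$$(1-\tfrac14n^{-1/2})^n\to0 . \tag{9}$$

Let $\ell=v_0/D$ and $S_h=\{k:|X_k-x_h|\le\ell\}$. Take the locations so far apart that, with probability $1-o(1)$, each $S_h$ contains only studies from location $h$.

Since $\Delta\ell\to0$, (8) shows that the expected number of studies from location $h$ in $S_h$ is

$$\bar n\asymp n^{1/2}\ell\asymp n^{1/2}/(DW).$$

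Write $Z_k=X_k-\beta_k$. By (2), (5), and (7), the sum of $Z_k$ over these studies has conditional mean

$$n\{f_{e_h}(-\ell)-f_{e_h}(\ell)\}=-e_h\gamma,\qquad\gamma=2n\varepsilon P(v_0)\varphi_2(\ell)\asymp(n^{1/2}DLW)^{1/2},$$

given $e_h$. Consequently

$$\gamma/\sqrt{\bar n}\asymp DW\sqrt L\asymp L\log L . \tag{10}$$

All $|Z_k|$ are at most $2\sqrt L$, except with probability $1/K$. Truncation at that level changes the mean of each sum by at most 1, and the truncated sum has variance at most $4L\bar n$. Bernstein's inequality and a union bound over $h$ show that, with probability $1-o(1)$, every $h$ satisfies

$$\bar n/2\le|S_h|\le2\bar n,\qquad\Big|\sum_{k\in S_h}Z_k+e_h\gamma\Big|\le C(L\sqrt{\bar n}+L^{3/2})\le\gamma/2 .$$

In particular, each $S_h$ is a run.

By (10), we can choose an absolute $\epsilon_0>0$ with $\epsilon_0L\log L\sqrt{2\bar n}<\gamma/2$. Suppose that $|S|^{1/2}|\tilde\beta_S-\bar\beta_S|\le\epsilon_0L\log L$ for every run. On the event just described, the observable quantity

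$$|S_h|(\tilde\beta_{S_h}-\bar X_{S_h})=|S_h|(\tilde\beta_{S_h}-\bar\beta_{S_h})-\sum_{k\in S_h}Z_k$$

then has sign $e_h$ for every $h$. By (9), the supposed accuracy has probability $o(1)$ under our prior, uniformly over the estimators. Its probability at some fixed $\beta$ is no larger. ∎

### 7.6 Proof of Theorem 3

By log-concavity, $\bar\Phi(x+z_0)/\bar\Phi(x)$ is nonincreasing in $x$.

(a) Fix an ordered pair $(i,j)$ with $\beta_j\le\beta_i$. The statistic $Y=(X_j-X_i)/(\sigma_i^2+\sigma_j^2)^{1/2}$ is normal with variance 1 and nonpositive mean. It is independent of $\bar X_{\{i,j\}}$ and the other estimates, on which we condition.

For $Y>0$, the interval $[X_i,X_j]$ grows with $Y$. So $j$ is immediately above $i$ exactly when $0<Y<y^*$, for some $y^*\le\infty$, up to a null set. Thus

$$P(Y>z_0\mid0<Y<y^*)\le P(Y>z_0\mid Y>0)\le2\bar\Phi(z_0).$$

Summing over the pairs proves (a), because exactly $K-1$ pairs are adjacent.

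(b) For a fixed nonempty set $S$, let $E_S$ be the event that $S$ consists of the $|S|$ highest members of some cluster. Exactly $K$ of these events occur, one for each choice of the lowest member.

Condition on the estimates outside $S$ and the differences within $S$. Then $Y=\sqrt{w_S}(\bar X_S-\bar\beta_S)$ remains standard normal, and changing $Y$ translates the estimates in $S$ rigidly. Let $\mathcal Y$ be the set of values $y>z$ for which $S$ is a cluster. If it is nonempty, put $y_0=\inf\mathcal Y$.

At any $y\in\mathcal Y$, the gap below $S$, if there is one, exceeds $z_0w_S^{-1/2}$. Reducing $Y$ by at most $z_0$ therefore preserves the ordering and the internal gaps, and enlarges any gap above $S$. Hence $E_S$ holds on $\mathcal Y\cup(y_0-z_0,y_0)$. Conditionally,

$$\frac{P(Y\in\mathcal Y)}{P(E_S)}\le\frac{P(Y\in\mathcal Y)}{P(Y\in\mathcal Y)+\bar\Phi(y_0-z_0)-\bar\Phi(y_0)}\le\frac{\bar\Phi(y_0)}{\bar\Phi(y_0-z_0)}\le\frac{\bar\Phi(z)}{\bar\Phi(z-z_0)} .$$

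Multiply by $P(E_S)$, remove the conditioning, and sum over $S$. The expected number of clusters with $Y>z$ is at most $K\bar\Phi(z)/\bar\Phi(z-z_0)$. Reflection gives the same bound for $Y<-z$. ∎

### 7.7 Proof of Proposition 1

Part (a) follows from $|S|/K\to1/2$ and $\bar X_S\to(2/\pi)^{1/2}$ in probability.

For (b), draw the $\beta_k$ as independent fair signs. Call a sign vector *compatible* if its average over every nonempty $S$ is within $\frac14(K/|S|)^{1/2}$ of $\tilde\beta_S$. For two compatible vectors, the set on which the first exceeds the second has at most $K/16$ elements. So they differ in at most $K/8$ places.

Whenever $\beta$ is compatible, choosing any compatible vector therefore makes at most $K/8$ sign errors. Given $X$, the signs are independent, and the average of their smallest posterior error probabilities tends to $\bar\Phi(1)>1/8$. By Chebyshev's inequality, the probability that $\beta$ is compatible tends to zero. ∎
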